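\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Convergence Conditions for FlowADMM:\\ Plug-and-play ADMM beyond Averaged Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FlowADMM solves inverse problems by inserting the mean renoise-denoise operator of a flow model into ADMM. Its known convergence guarantee requires the scaled Lipschitz constant $\ell=(1-t)L_v$ of the network to be below one. It also requires a step size that tends to infinity as $\ell\to1$, a summable time schedule, and exact expectations. In this work, we determine the exact convergence region. For $\mu$-strongly convex data terms and $\ell<1$, FlowADMM with step size $\tau$ converges linearly on every problem if and only if $\tau\mu>1-1/(t(1+\ell))$. This threshold is always below $1/2$. For smooth data terms the region extends to $\ell\ge1$. We also obtain the exact worst-case rate whenever it is at least $1/\sqrt2$. These results follow from a general principle: for denoisers within a given Lipschitz distance of a multiple of the identity, plug-and-play ADMM converges on all problems that have a fixed point as soon as it converges on the scalar linear ones. The principle fails if the data term is replaced by a monotone operator. Finally, we remove the summability condition on the schedule and characterize the sample sizes $N_k$ for which the Monte Carlo implementation converges almost surely. For nondecreasing $N_k$ and a terminal time below one, the condition is $N_k/\log k\to\infty$.
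\end{abstract}

\section{Introduction}
Many imaging tasks ask for an image $x\in\R^m$ given noisy measurements $y\approx Ax$. The variational approach computes
\begin{equation}
 x^*\in\operatorname*{arg\,min}_x\ F(x)+R(x),
\end{equation}
where the data term $F$, for example $\frac12\|Ax-y\|^2$, measures agreement with $y$, and $R$ is a regularizer. Plug-and-play (PnP) methods~\cite{venkat} run a splitting algorithm for this problem with a denoiser in place of the proximal operator of $R$.

Flow matching models~\cite{lipman} supply one denoiser for each noise level. Flow-based PnP methods add fresh noise to the iterate before each call to the denoiser~\cite{martin}. Sommerhoff and Moeller~\cite{flowadmm} isolated the expectation of this step and combined it with the alternating direction method of multipliers (ADMM). They proved that the resulting algorithm, FlowADMM, converges under a Lipschitz condition on the flow network.

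Their proof uses the contraction theorem of Ryu et al.~\cite{ryu}, whose step size condition also appears in other recent work on generative priors~\cite{shrestha}. This condition degenerates as the scaled Lipschitz constant of the network approaches one, and gives nothing beyond that value. Yet the Jacobian norms measured in~\cite[Appendix B]{flowadmm} do exceed it at some iterates. The analysis also leaves out the Monte Carlo estimate with which the algorithm is run.

In this work, we replace the sufficient condition by a necessary and sufficient one. Near the boundary of the convergence region, a single iteration can increase the distance to the fixed point. We therefore use a Lyapunov function that involves function values of the data term and exploits the Lipschitz bound between consecutive iterates.

We make the following contributions:
\begin{itemize}
\item We show that scalar linear problems decide the convergence of PnP-ADMM, in every dimension, for convex data terms and denoisers of the form $sI+(\text{$r$-Lipschitz})$. They also give the exact worst-case rate down to $1/\sqrt2$ (Proposition~\ref{prop:general}).
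\item We deduce the exact convergence region of FlowADMM (Proposition~\ref{prop:flow}). We also lower the threshold $\varepsilon/(1+\varepsilon-2\varepsilon^2)$ of~\cite{ryu} to its optimal value $\varepsilon/(1+\varepsilon)$.
\item We prove convergence for time schedules that approach their limit arbitrarily slowly (Proposition~\ref{prop:schedule}).
\item We give necessary and sufficient conditions on the sample sizes for the Monte Carlo algorithm to converge, both in mean square and almost surely (Proposition~\ref{prop:mc}).
\end{itemize}

\section{Preliminaries}
\subsection{Flow matching}
A flow model for the path $x_t=tx_1+(1-t)\epsilon$, with data $x_1$ and noise $\epsilon\sim\mathcal N(0,I)$, is given by a velocity network $v_t:\R^m\to\R^m$. The associated denoiser and mean renoise-denoise operator~\cite{flowadmm} are
\begin{equation}
 D_t=I+(1-t)v_t,\qquad \bar S_t(x)=\E\big[D_t(tx+(1-t)\epsilon)\big].
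\end{equation}
If $v_t$ is $L_v$-Lipschitz, then $D_t-I$ is Lipschitz with constant $\ell=(1-t)L_v$. We never assume that $v_t$ is trained to optimality or that it is a gradient field.

\subsection{FlowADMM and its known guarantee}
For a step size $\tau>0$ and a map $S:\R^m\to\R^m$, PnP-ADMM is the iteration
\begin{equation}\label{eq:admm}
 x_{k+1}=\prox_{\tau F}(z_k-u_k),\qquad z_{k+1}=S(x_{k+1}+u_k),\qquad u_{k+1}=u_k+x_{k+1}-z_{k+1}.
\end{equation}
FlowADMM uses $S=\bar S_{t_k}$ in iteration $k$. For a constant schedule $t_k=t\in(0,1)$ and a differentiable $\mu$-strongly convex $F$, Proposition 1 of~\cite{flowadmm} states that it converges if a fixed point exists and
\begin{equation}\label{eq:old}
 \ell<1,\qquad \tau\mu>\frac{\xi}{1+\xi-2\xi^2},\qquad\text{where }\xi=1-t+t\ell .
\end{equation}
Proposition 2 of~\cite{flowadmm} extends this to schedules with $\sum_k|t_k-t_*|<\infty$ for some $t_*<1$, when the network is also Lipschitz in time.

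Throughout, $0\le\mu\le\beta\le\infty$ and $\mu<\infty$. We write $F\in\mathcal F_{\mu,\beta}$ if $F$ is proper and lower semicontinuous, $F-\frac\mu2\|\cdot\|^2$ is convex, and, when $\beta<\infty$, $F$ has a $\beta$-Lipschitz gradient. The case $\beta=\infty$ allows nonsmooth data terms and constraints.

\section{Exact convergence conditions}
\subsection{Mean renoise-denoise operator}
We describe a denoiser by a center and a radius, as in the decompositions studied by Giselsson and Moursi~\cite{gm}.
\begin{definition}
For $s\in\R$ and $r\ge0$, we write $S\in\mathcal S_{s,r}$ if $S-sI$ is $r$-Lipschitz.
\end{definition}
Nonexpansive maps form the class $\mathcal S_{0,1}$, and firmly nonexpansive maps form $\mathcal S_{1/2,1/2}$. The denoisers of~\cite{ryu} form $\mathcal S_{1,\varepsilon}$.
\begin{lemma}\label{lem:center}
If $t\in[0,1]$ and $D_t-I$ is $\ell$-Lipschitz, then $\bar S_t\in\mathcal S_{t,t\ell}$.
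\end{lemma}
This fact is implicit in the proof of~\cite[Lemma 1]{flowadmm}, which then passes to the larger class $\mathcal S_{1,\xi}$. We keep the center at $t$.

\subsection{ADMM as a fixed-point iteration}
Put $w_k=x_{k+1}+u_k$. Then $z_{k+1}=S(w_k)$ and $u_{k+1}=w_k-z_{k+1}$, so \eqref{eq:admm} takes the usual Douglas--Rachford form
\begin{equation}\label{eq:T}
 w_{k+1}=T(w_k),\qquad T=\tfrac12(I+C\circ B),\qquad C=2\prox_{\tau F}-I,\qquad B=2S-I.
\end{equation}
For Lipschitz $S$, the ADMM iterates converge if and only if $(w_k)$ does, and they inherit its linear rate. A fixed point $w^*$ corresponds to $x^*=z^*=S(w^*)$ and $u^*=w^*-S(w^*)$.

We call the instances $\tau F=\frac g2\|\cdot\|^2$, $S=aI$ the \emph{scalar problems}. For them $T=\lambda(g,a)I$, where
\begin{equation}
 \lambda(g,a)=\frac{g+(1-g)a}{1+g}.
\end{equation}
We include $g=\infty$, for which $F$ is the indicator function of $\{0\}$ and $\lambda(\infty,a)=1-a$. Given $\mu,\beta,s,r,\tau$, define
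\begin{equation}\label{eq:Lambda}
 \Lambda=\{\lambda(g,a):\ \tau\mu\le g\le\tau\beta,\ |a-s|\le r\},\qquad
 \rho=\max_{\lambda\in\Lambda}|\lambda|,\qquad \bar\rho=\max\{\rho,1/\sqrt2\}.
\end{equation}
No rate better than $\rho$ can hold on all of $\mathcal F_{\mu,\beta}\times\mathcal S_{s,r}$.

\subsection{Convergence analysis}
Our main result shows that the scalar problems are the only obstruction to convergence. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:general}
Fix $\mu,\beta,s,r,\tau$, and consider \eqref{eq:T} for $F\in\mathcal F_{\mu,\beta}$ and $S\in\mathcal S_{s,r}$.
\begin{enumerate}
\item[(a)] If $\rho<1$, then $T$ has exactly one fixed point.
\item[(b)] If $\rho\le1$ and $T(w^*)=w^*$, then every sequence $w_{k+1}=T(w_k)+e_k$ satisfies
\begin{equation}\label{eq:rate}
 \|w_k-w^*\|\le15\,\bar\rho^{\,k}\|w_0-w^*\|+1000\sum_{j=0}^{k-1}\bar\rho^{\,k-1-j}\|e_j\|.
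\end{equation}
\item[(c)] PnP-ADMM converges from every initialization, for every pair $(F,S)$ that has a fixed point, if and only if $\Lambda\subset(-1,1]$.
\end{enumerate}
\end{proposition}
For $1/\sqrt2\le\rho<1$, the worst relative error after $k$ exact steps therefore lies between $\rho^k$ and $15\rho^k$. The constants in \eqref{eq:rate} are absolute, and we have not optimized them. Specializing to flows gives the following.

\begin{proposition}\label{prop:flow}
Let $t\in(0,1)$, let $v_t$ be $L_v$-Lipschitz, put $\ell=(1-t)L_v$, and let $F\in\mathcal F_{\mu,\beta}$. For $(s,r)=(t,t\ell)$,
\begin{equation}\label{eq:rho}
 \rho=\max_{g\in\{\tau\mu,\tau\beta\}}\frac{t+(1-t)g+t\ell\,|1-g|}{1+g},
\end{equation}
where the fraction equals $1-t+t\ell$ at $g=\infty$. We have $\rho<1$ if and only if both of the following hold:
\begin{align}
 &t(1+\ell)(1-\tau\mu)<1,\label{eq:lower}\\
 &\ell<1,\quad\text{or else}\quad \beta<\infty\ \text{ and }\ t(\ell-1)(\tau\beta-1)<1.\label{eq:upper}
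\end{align}
FlowADMM with the constant schedule $t$ behaves as follows.
\begin{enumerate}
\item[(a)] If $\rho<1$, it has a unique fixed point, and $\|w_k-w^*\|\le15\bar\rho^{\,k}\|w_0-w^*\|$.
\item[(b)] If $\rho=1$, it converges whenever a fixed point exists.
\item[(c)] If $\rho>1$, there are a quadratic $F\in\mathcal F_{\mu,\beta}$ and a linear $L_v$-Lipschitz network for which a unique fixed point exists and every other orbit of $T$ is unbounded.
\end{enumerate}
\end{proposition}
Since $t(1+\ell)\le1+\xi$, condition \eqref{eq:old} implies $\rho<1$. The threshold in \eqref{eq:old} tends to infinity as $\ell\to1$, whereas $\tau\mu\ge1/2$ suffices here for all $\ell<1$. For smooth data terms $\ell$ may exceed one. Strong convexity is unnecessary when $tL_v<1$ and \eqref{eq:upper} holds.

Proposition~\ref{prop:general} also settles other standard settings, by direct evaluation of \eqref{eq:Lambda}.
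\begin{itemize}
\item If $S-I$ is $\varepsilon$-Lipschitz with $\varepsilon<1$, and $\beta=\infty$, then $\rho<1$ exactly when $\tau\mu>\varepsilon/(1+\varepsilon)$. This is the sharp form of~\cite[Corollary 3]{ryu}.
\item If $S$ is merely nonexpansive and $\mu>0$, then $\rho<1$ exactly when $\tau\beta<2$.
\item If $S\in\mathcal S_{1-\theta,\theta}$ is averaged with $1/2<\theta<1$, and $\mu=0$, then $\Lambda\subset(-1,1]$ exactly when $\tau\beta\le2\theta/(2\theta-1)$.
\end{itemize}

The next remark explains why averagedness and monotone operator arguments cannot yield these results.
\begin{remark}\label{rem:barrier}
Let $m=2$, $t=0.95$, $\ell=0.99$, $\tau\mu=1$ and $\beta=\infty$, so that $\rho=0.9905$. There is an admissible problem for which $T$ is not nonexpansive. If $\partial F$ is replaced by a general $\mu$-strongly monotone operator, the iteration can diverge geometrically.
\end{remark}
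The truncation of the rate in \eqref{eq:Lambda} matters only for non-quadratic data terms.
\begin{remark}\label{rem:cutoff}
If $F$ is quadratic, then for every $\rho'>\rho$ the map $T$ is $\rho'$-Lipschitz in a suitable norm. For general $F$, one cannot replace $\bar\rho$ by $\rho$ in \eqref{eq:rate}: there is a problem with $\rho=1/2$ and an orbit that converges at a rate above $0.51$.
\end{remark}

We now let the time vary. Let $t_k\in[0,1)$ converge to $t_*\in(0,1]$. Assume that the $D_{t_k}$ are continuous, that $D_{t_*}-I$ is $\ell$-Lipschitz, and that
\begin{equation}\label{eq:eta}
 \eta_k:=|t_k-t_*|+\sup_x\frac{\|D_{t_k}(x)-D_{t_*}(x)\|}{1+\|x\|}\quad\text{is finite and tends to }0.
\end{equation}
For $t_*=1$, the symbol $D_1$ stands for the limit of the denoisers, which need not be the identity. The assumptions of~\cite{flowadmm} give $\eta_k=O(|t_k-t_*|)$, because $D_t-D_{t_*}=(1-t)(v_t-v_{t_*})+(t_*-t)v_{t_*}$.

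\begin{proposition}\label{prop:schedule}
In this setting let $F\in\mathcal F_{\mu,\beta}$. Let $T_*$ be the operator \eqref{eq:T} for $S=\bar S_{t_*}$, and let $\rho$ be given by \eqref{eq:rho} with $t=t_*$.
\begin{enumerate}
\item[(a)] If $\rho<1$, FlowADMM converges to the unique fixed point of $T_*$.
\item[(b)] If $\rho=1$, $t_*<1$ and $\sum_k\eta_k<\infty$, FlowADMM converges to a fixed point of $T_*$ whenever there is one.
\end{enumerate}
\end{proposition}
Part (a) covers every case of~\cite[Proposition 2]{flowadmm}. It needs neither summability nor the existence of a fixed point as a hypothesis, and it constrains the Lipschitz constant only at the terminal time.

\subsection{Monte Carlo implementation}
The implemented algorithm replaces the $z$-update by
\begin{equation}\label{eq:mc}
 z_{k+1}=\hat S_k(w_k),\qquad \hat S_k(w)=\frac1{N_k}\sum_{i=1}^{N_k}D_{t_k}\big(t_kw+(1-t_k)\epsilon_{k,i}\big),
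\end{equation}
with independent standard Gaussian vectors $\epsilon_{k,i}$. We take the initialization and the sample sizes $N_k\ge1$ to be deterministic, and put $\sigma_k=(1-t_k)/\sqrt{N_k}$.

\begin{proposition}\label{prop:mc}
Under the assumptions of Proposition~\ref{prop:schedule}(a), consider FlowADMM with the update \eqref{eq:mc}.
\begin{enumerate}
\item[(a)] If $\sigma_k\to0$, the iterates converge to the fixed point in mean square. They converge to it almost surely if
\begin{equation}\label{eq:samples}
 \sum_k\exp(-c/\sigma_k^2)<\infty\qquad\text{for every }c>0.
\end{equation}
\item[(b)] Suppose that $t_*<1$ and that $D_{t_*}$ is not constant. If $\sigma_k\not\to0$, the iterates do not converge in probability. If \eqref{eq:samples} fails, then with probability one they do not converge.
\end{enumerate}
For $t_*<1$ and nondecreasing $N_k$, condition \eqref{eq:samples} is equivalent to $N_k/\log k\to\infty$.
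\end{proposition}
Part (b) holds for each individual network, and is not only a worst-case statement.

The bound \eqref{eq:rate} also supports the late-heavy sampling proposed in~\cite{flowadmm}. For constant $t$, the sampling error in step $j$ has mean square at most $(1+\ell)^2m\sigma_j^2$. Minkowski's inequality then gives
\begin{equation}
 \big(\E\|w_K-w^*\|^2\big)^{1/2}\le15\bar\rho^{\,K}\|w_0-w^*\|+1000(1+\ell)(1-t)\sqrt m\,\sum_{j<K}\frac{\bar\rho^{\,K-1-j}}{\sqrt{N_j}}.
\end{equation}
For a fixed budget $\sum_jN_j$, and ignoring rounding, the right-hand side is smallest for the geometrically increasing sizes $N_j\propto\bar\rho^{\,-2j/3}$.

\section{Related Work}
\paragraph{Fixed-point analysis of PnP-ADMM.}
The closest results are those of Sommerhoff and Moeller~\cite{flowadmm} and Ryu et al.~\cite{ryu}. Shrestha and Fu~\cite{shrestha} prove convergence to a ball for a stochastic score-based denoiser, under the threshold of~\cite{ryu}. They also treat nonconvex data terms by increasing the penalty parameter. Sun et al.~\cite{sun} work with firmly nonexpansive denoisers. Kumar and Gregorova~\cite{kumar} study another flow-based ADMM scheme and monitor its convergence empirically. Our conditions are for a fixed penalty, and they are necessary as well as sufficient.

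\paragraph{Denoisers with a potential.}
Gradient-step, proximal and exact MMSE denoisers admit descent arguments that need no strong convexity~\cite{hurault22,park,renaud}. Hurault~\cite{hurault26} extends such arguments to annealed noise levels for gradient and proximal gradient schemes. These results complement ours, since a generic trained flow network has no potential.

\paragraph{Tight bounds for Douglas--Rachford splitting.}
Tight one-step contraction factors are known for several classes of monotone operators~\cite{giselsson,ospep}, and convergence is known for semimonotone operators~\cite{evens}. By Remark~\ref{rem:barrier}, an analysis that uses only the strong monotonicity of $\partial F$ cannot reach our region. Nilsson, {\AA}kerman and Giselsson~\cite{nilsson} showed that subdifferential structure enlarges the parameter range when both terms are convex functions. In our setting only one operator is a subdifferential, and the other need not be monotone.

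\paragraph{Absolute stability.}
Whether stability of all linear instances implies stability of the nonlinear ones is Kalman's question in control theory, and in general the answer is negative. Our use of convexity between consecutive iterates is a time-domain form of a Zames--Falb multiplier~\cite{zf}, a tool brought to optimization by Lessard, Recht and Packard~\cite{lrp}. The closest use known to us is Gannot's analysis of gradient descent with relative errors~\cite{gannot}. The additional step here is inequality \eqref{eq:A}, which reduces ADMM to a problem of that kind.

\section{Numerical comparison}
Table~\ref{tab:compare} evaluates both guarantees at $t=0.95$, the terminal time in most experiments of~\cite{flowadmm}. The entries are rounded values of the formulas above. We ran no new reconstruction experiments.

\begin{table}[ht]
\centering
\caption{Step sizes with guaranteed linear convergence at $t=0.95$.}
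\label{tab:compare}
\begin{tabular}{lll}
\toprule
$\ell$ & Condition \eqref{eq:old} & Exact condition \eqref{eq:lower}--\eqref{eq:upper}\\
\midrule
0.05 & $\tau\mu>0.090$ & every $\tau>0$, also for $\mu=0$\\
0.5 & $\tau\mu>0.539$ & $\tau\mu>0.298$\\
0.9 & $\tau\mu>3.39$ & $\tau\mu>0.446$\\
0.99 & $\tau\mu>35.0$ & $\tau\mu>0.471$\\
1.2 & none & $\tau\mu>0.522$ and $\tau\beta<6.26$\\
\bottomrule
\end{tabular}
\end{table}

The denoising experiment of~\cite{flowadmm} has $\mu=\beta=1$ and $\tau=5$. There \eqref{eq:old} allows $\ell<0.931$, while the exact range is $\ell<1.263$. At $\ell=0.9$, the contraction factor of~\cite[Theorem 2]{ryu} is $0.971$, while the exact worst-case rate is $0.77$.

\section{Conclusion and Limitations}
We showed that scalar linear problems determine when PnP-ADMM converges for a convex data term and a Lipschitz denoiser. This gives the exact convergence region of FlowADMM. The same Lyapunov function handles slowly converging time schedules and leads to the exact sample size requirement of the Monte Carlo algorithm.

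\paragraph{Limitations.}
The region is exact for the class described by $(\mu,\beta,t,\ell)$, and a particular network may converge outside it. For $\mu=0$, as in inpainting, $\rho\le1$ forces $\bar S_t$ to be nonexpansive. Guarantees for expansive priors on such tasks must therefore use more than these four constants. For non-quadratic data terms with $\rho<1/\sqrt2$, we only show that the worst-case rate lies in $[\rho,1/\sqrt2]$. We make no claim about the image quality of the fixed point.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Since $\E\epsilon=0$, we have $\bar S_t(x)-tx=\E[(D_t-I)(tx+(1-t)\epsilon)]$. The integrand is $t\ell$-Lipschitz in $x$.
\end{proof}

We call $C$ a \emph{gradient with slopes in $[c_-,c_+]$} if $C=\nabla\Phi$, where both $\Phi-\frac{c_-}2\|\cdot\|^2$ and $\frac{c_+}2\|\cdot\|^2-\Phi$ are convex. We use the following part of~\cite[Theorem 18.15]{bc}. For a finite convex function $\psi$ and $L>0$, three properties are equivalent: $\psi$ has an $L$-Lipschitz gradient; $\frac L2\|\cdot\|^2-\psi$ is convex; $\psi^*$ is $1/L$-strongly convex. For $L=1$ they imply $\nabla\psi=\prox_h$ with $h=\psi^*-\frac12\|\cdot\|^2$.

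The map $\prox_{\tau F}$ is the gradient of $(\tau F+\frac12\|\cdot\|^2)^*$, so it has slopes in $[1/(1+\tau\beta),1/(1+\tau\mu)]$. Hence the map $C$ in \eqref{eq:T} is a gradient with slopes in $[c_-,c_+]$, where
\[
 c_-=\frac{1-\tau\beta}{1+\tau\beta}\quad(c_-=-1\text{ if }\beta=\infty),\qquad c_+=\frac{1-\tau\mu}{1+\tau\mu}.
\]
Also $B=qI+2n$, where $q=2s-1$ and $n=S-sI$ is $r$-Lipschitz. In this notation,
\begin{equation}\label{eq:Lambda2}
 \Lambda=\big\{\tfrac12(1+cb):\ c\in[c_-,c_+],\ |b-q|\le2r\big\}.
\end{equation}

\begin{lemma}\label{lem:split}
Let $C$ be a gradient with slopes in any interval $[c_-,c_+]$. There is a proper lower semicontinuous convex $h$, with $h\ge0$ and $h^*\ge0$, such that $X=\prox_h$ and $Y=I-X$ vanish at $0$ and
\[
 C=C(0)+c_+X+c_-Y.
\]
The maps $X$ and $Y$ are nonexpansive, and $\ip{X(p)-X(p')}{Y(p)-Y(p')}\ge0$ for all $p,p'$. Moreover,
\begin{equation}\label{eq:FY}
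 \ip{X(p)}{Y(p')}\le h(X(p))+h^*(Y(p')),\qquad\text{with equality if }p=p'.
\end{equation}
\end{lemma}
\begin{proof}
If $c_-=c_+$, take $h=0$. Otherwise $X=(C-C(0)-c_-I)/(c_+-c_-)$ is a gradient with slopes in $[0,1]$, so $X=\prox_h$ for some $h$. Since $X(0)=0$, the origin minimizes $h$. Normalizing $h(0)=0$ gives $h\ge0$ and $h^*\ge0$. The other claims follow from $Y(p)\in\partial h(X(p))$, the monotonicity of $\partial h$, and the Fenchel--Young inequality.
\end{proof}

The next lemma is the core of the analysis.
\begin{lemma}\label{lem:lyap}
In the setting of Proposition~\ref{prop:general}, let $\rho\le1$ and $T(w^*)=w^*$. There is a $1000$-Lipschitz function $U$ such that, for all $w$,
\[
 \|w-w^*\|\le U(w)\le15\|w-w^*\|,\qquad U(T(w))\le\bar\rho\,U(w).
\]
If moreover $-1\notin\Lambda$, then $T^{k+1}(w)-T^k(w)\to0$ for every $w$.
\end{lemma}
\begin{proof}
In this proof we write $\rho$ for $\bar\rho$. Thus $1/\sqrt2\le\rho\le1$, and by \eqref{eq:Lambda2},
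\begin{equation}\label{eq:cb}
 -(2\rho+1)\le cb\le2\rho-1\qquad\text{for }c\in[c_-,c_+],\ |b-q|\le2r.
\end{equation}

\emph{Step 1: normalization.}
We have $C(B(w^*))=w^*$. Replace $B$ by $B(w^*+\cdot)-B(w^*)$ and $C$ by $C(B(w^*)+\cdot)-w^*$. This translates the iteration, so we may assume $w^*=0$ and $n(0)=C(0)=0$. If $q=r=0$, then $T=I/2$ and $U=\|\cdot\|$ works.

Otherwise let $b_0=q+2r$ if $q\ge0$, and $b_0=q-2r$ if $q<0$. Replace $B$ by $B/b_0$ and $C$ by $C(b_0\,\cdot)$, which is a gradient with slopes in $b_0[c_-,c_+]$. This preserves $T$ and \eqref{eq:cb}, and the new parameters satisfy $q\ge0$ and $q+2r=1$.

Taking $b=1$ in \eqref{eq:cb} shows that the slopes lie in $[-(2\rho+1),2\rho-1]$. Enlarge the slope interval by replacing $c_+$ with $2\rho-1$ and $c_-$ with $\min\{c_-,0\}$. Using also $b=q-2r$ in \eqref{eq:cb}, we obtain
\begin{equation}\label{eq:norm1}
 q+2r=1,\qquad c_+=2\rho-1,\qquad -(2\rho+1)\le c_-\le0,\qquad (q-2r)c_-\le2\rho-1.
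\end{equation}
From now on we use \eqref{eq:norm1} in place of \eqref{eq:cb}.

Finally, suppose $q>q_0:=1/(2\rho+1)$. Write $B=q_0I+2n_0$, where $n_0=n+\frac12(q-q_0)I$ is Lipschitz with constant $r_0=\frac12(1-q_0)=\rho q_0$. Then $(q_0-2r_0)c_-=(2\rho-1)q_0|c_-|\le2\rho-1$, so \eqref{eq:norm1} holds for $(q_0,r_0)$. We may therefore assume, in addition to \eqref{eq:norm1}, that
\begin{equation}\label{eq:norm2}
 0\le q\le\frac1{2\rho+1},\qquad\text{and hence}\qquad r\ge\frac\rho{2\rho+1}\ge\rho q.
\end{equation}
Put
\[
 d_\pm=\tfrac12(1+qc_\pm),\qquad \gamma=\tfrac12(c_+-c_-),\qquad \delta=d_+-d_-=q\gamma .
\]
Then $0\le d_-\le d_+=\rho-rc_+\le\rho$. Take $h,X,Y$ from Lemma~\ref{lem:split}, and define
\[
 Q=\tfrac12(I+qC)=d_-I+\delta X.
\]

\emph{Step 2: an inequality for the denoiser.}
Fix $w$, and put $w'=T(w)$, $p=B(w)$ and $p'=B(w')$. Then $2w'-w=C(p)$. Since $2p'-p=q(2w'-w)+2(2n(w')-n(w))$, we also have
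\[
 2n(w')-n(w)=p'-Q(p).
\]
Let $G(w)=r^2\|w\|^2-\|n(w)\|^2\ge0$. Apply the identity $\|2a-b\|^2=2\|a-b\|^2+2\|a\|^2-\|b\|^2$ to the pairs $(w',w)$ and $(n(w'),n(w))$. Since $\|n(w')-n(w)\|\le r\|w'-w\|$, this gives
\begin{equation}\label{eq:A}
 2G(w')-G(w)\le r^2\|C(p)\|^2-\|p'-Q(p)\|^2 .
\end{equation}

\emph{Step 3: an inequality for the data term.}
Write $X,Y$ for the values of these maps at $p$, and $X',Y'$ for their values at $p'$. Note that $\ip XY\ge0$. Define
\[
 H(p)=d_-\|p\|^2+\delta\|X\|^2,\qquad \Psi(p)=\|p\|^2-\frac{H(p)}\rho-2\delta h^*(Y).
\]
We claim that
\begin{equation}\label{eq:B}
 \Psi(p')-\rho^2\Psi(p)+\frac{d_-}\rho\|p'-\rho p\|^2\le\|p'-Q(p)\|^2-r^2\|C(p)\|^2 .
\end{equation}
By Young's inequality and \eqref{eq:FY},
\begin{align*}
 2\ip{p'}{Q(p)}&=2d_-\ip{p'}p+2\delta\ip{X'}X+2\delta\ip{Y'}X\\
 &\le\frac{H(p')}\rho+\rho H(p)-\frac{d_-}\rho\|p'-\rho p\|^2+2\delta\big(h(X)+h^*(Y')\big).
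\end{align*}
We have $H(p)=\ip p{Q(p)}-\delta\ip XY$. Also $h(X)+\rho^2h^*(Y)\le\ip XY$, by the equality case of \eqref{eq:FY} and $h^*\ge0$. Therefore
\begin{align}
 &\|p'-Q(p)\|^2-\Psi(p')+\rho^2\Psi(p)-\frac{d_-}\rho\|p'-\rho p\|^2\notag\\
 &\qquad\ge\|Q(p)\|^2+\rho^2\|p\|^2-2\rho H(p)-2\delta\big(h(X)+\rho^2h^*(Y)\big)\notag\\
 &\qquad\ge\|\rho p-Q(p)\|^2-2\delta(1-\rho)\ip XY.\label{eq:B2}
\end{align}
By \eqref{eq:norm1}, $\rho p-Q(p)-rC(p)=\frac12(c_+p-C(p))=\gamma Y$. Hence the expression \eqref{eq:B2} equals
\[
 r^2\|C(p)\|^2+2\gamma\big[rc_+-q(1-\rho)\big]\ip XY+\gamma\big[\gamma+2rc_-\big]\|Y\|^2.
\]
By \eqref{eq:norm2}, the first bracket is at least $q(2\rho^2-1)\ge0$. The second equals $\frac12(2\rho-1-(q-2r)c_-)$, which is nonnegative by \eqref{eq:norm1}. This proves \eqref{eq:B}.

\emph{Step 4: the Lyapunov function.}
Let $V(w)=2G(w)+\Psi(B(w))$. Add \eqref{eq:A} and \eqref{eq:B}, and use $G\le2\rho^2G$. This yields
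\begin{equation}\label{eq:V}
 V(w')+\frac{d_-}\rho\|p'-\rho p\|^2\le\rho^2V(w).
\end{equation}
Put $\kappa=(2\rho+1)/(2\rho-1)$. Then $1<\kappa\le(1+\sqrt2)^2$, so $\kappa^3<198$. Since $h^*(Y)\le\ip XY/\rho$ and $\|X\|^2+2\ip XY\le\|p\|^2$,
\[
 V(w)\ge\Psi(p)\ge\Big(1-\frac{d_+}\rho\Big)\|p\|^2=\frac{rc_+}\rho\|p\|^2\ge\frac{\|p\|^2}\kappa .
\]
In the other direction, $\Psi(p)\le\|p\|^2$ gives
\[
 V(w)\le(2r^2+q^2)\|w\|^2+4q\|w\|\|n(w)\|+2\|n(w)\|^2\le(q+2r)^2\|w\|^2=\|w\|^2.
\]
Define
\[
 U(w)=\max\big\{\|w\|,\ \sqrt{\kappa^3V(w)}\big\}.
\]
Then $\|w\|\le U(w)\le15\|w\|$. Moreover,
\[
 \|C(p)\|\le(2\rho+1)\|p\|\le(2\rho+1)\sqrt{\kappa V(w)}\le(2\rho-1)U(w).
\]
Thus $\|w'\|\le\frac12\|w\|+\frac12\|C(p)\|\le\rho U(w)$. Together with \eqref{eq:V}, this shows $U(w')\le\rho U(w)$.

\emph{Step 5: Lipschitz continuity.}
For two points $w,\tilde w$, put $\Delta=(\|w\|+\|\tilde w\|)\|w-\tilde w\|$. If $f$ is $L$-Lipschitz with $f(0)=0$, the values of $\|f\|^2$ at these points differ by at most $L^2\Delta$. The maps $rI$ and $n$ are $\frac12$-Lipschitz, and $B$, $X\circ B$, $Y\circ B$ are $1$-Lipschitz. Since $X(p)\in\partial h^*(Y(p))$, the values of $h^*\circ Y\circ B$ differ by at most $\Delta$. Now
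\[
 V(w)=2\|rw\|^2-2\|n(w)\|^2+\Big(1-\frac{d_-}\rho\Big)\|p\|^2-\frac\delta\rho\|X\|^2-2\delta h^*(Y),
\]
with $d_-,\delta\in[0,\rho]$. So $|V(w)-V(\tilde w)|\le5\Delta$, and
\[
 |U(w)^2-U(\tilde w)^2|\le5\kappa^3\Delta\le1000\,\big(U(w)+U(\tilde w)\big)\|w-\tilde w\|.
\]
Hence $U$ is $1000$-Lipschitz.

\emph{Step 6: vanishing increments.}
The last claim is clear if $\rho<1$. Let $\rho=1$ and $-1\notin\Lambda$. The left inequality in \eqref{eq:cb} is then strict, so Step 1 gives $c_->-3$ and $q\le1/3$. Thus $d_->0$. For $w_k=T^k(w)$ and $p_k=B(w_k)$, summing \eqref{eq:V} shows that $p_{k+1}-p_k\to0$. Since
\[
 w_{k+2}-w_{k+1}=\tfrac12(w_{k+1}-w_k)+\tfrac12\big(C(p_{k+1})-C(p_k)\big)
\]
and $C$ is Lipschitz, $w_{k+1}-w_k\to0$.
\end{proof}

We can now prove the results for a fixed denoiser.
\begin{proof}[Proof of Proposition~\ref{prop:general}]
(a) We use the original, unnormalized quantities. By \eqref{eq:Lambda2}, $\rho<1$ gives $1-qc_\pm>2r|c_\pm|$. Choose $\alpha>2r$ with $1-qc_\pm\ge\alpha|c_\pm|$. The map $J=I-qC$ is the gradient of a smooth strongly convex function, so it is a bijection. Let $\Delta$ denote increments between two points. By Lemma~\ref{lem:split},
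\[
 \Delta J=(1-qc_+)\Delta X+(1-qc_-)\Delta Y,\qquad \Delta C=c_+\Delta X+c_-\Delta Y,\qquad \ip{\Delta X}{\Delta Y}\ge0.
\]
Expanding the squares and comparing term by term gives $\|\Delta J\|\ge\alpha\|\Delta C\|$. Therefore $\Gamma=C\circ J^{-1}\circ(2n)$ is a contraction with constant $2r/\alpha$.

Now $T(w)=w$ if and only if some $p$ satisfies $w=C(p)$ and $p=qw+2n(w)$. Given the first equation, the second is equivalent to $J(p)=2n(w)$. So $T$ and $\Gamma$ have the same fixed points, and Banach's theorem applies.

(b) Lemma~\ref{lem:lyap} gives $U(w_{k+1})\le\bar\rho\,U(w_k)+1000\|e_k\|$. Iterating this proves \eqref{eq:rate}.

(c) Let $\Lambda\subset(-1,1]$, and suppose a fixed point exists. By Lemma~\ref{lem:lyap}, $(w_k)$ is bounded and $T(w_k)-w_k\to0$. Hence a subsequence $(w_{k_j})$ converges to a fixed point $w^\infty$. Part (b), applied to $w^\infty$, gives $\|w_k-w^\infty\|\le15\|w_{k_j}-w^\infty\|$ for $k\ge k_j$. So $w_k\to w^\infty$.

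Conversely, let $\lambda\in\Lambda\setminus(-1,1]$. The corresponding scalar problem has the fixed point $0$. The initialization $z_0=u_0\ne0$ gives $w_k=\lambda^ku_0$, which does not converge.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
By Lemma~\ref{lem:center}, Proposition~\ref{prop:general} applies with $(s,r)=(t,t\ell)$. For $\vartheta\in[-1,1]$,
\[
 \lambda(g,t+\vartheta t\ell)=\frac{t+(1-t)g}{1+g}+\vartheta t\ell\,\frac{1-g}{1+g}.
\]
This is affine in $(1-g)/(1+g)$, so its modulus is largest at an endpoint of the range of $g$. The first term is nonnegative, which gives \eqref{eq:rho}, also for $t=1$. For $t\in(0,1)$ that term is at least $\min\{t,1-t\}>0$, so $\min\Lambda>-\rho$. Parts (a) and (b) now follow from Proposition~\ref{prop:general}.

For finite $g$, the fraction in \eqref{eq:rho} is below one if and only if
\[
 t(1+\ell)(1-g)<1\qquad\text{and}\qquad t(\ell-1)(g-1)<1.
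\]
For $g=\infty$ it is below one if and only if $\ell<1$. The first inequality is most restrictive at $g=\tau\mu$. The second always holds if $\ell<1$, and is otherwise most restrictive at $g=\tau\beta$. This gives \eqref{eq:lower} and \eqref{eq:upper}.

For (c), continuity provides a finite $g\in[\tau\mu,\tau\beta]$ and $\vartheta\in\{-1,1\}$ with $\lambda=\lambda(g,t+\vartheta t\ell)>1$. Take $\tau F=\frac g2\|\cdot\|^2$ and $v_t=\vartheta L_vI$. Then $\bar S_t=(t+\vartheta t\ell)I$ and $T=\lambda I$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:barrier}]
Here $r=t\ell=0.9405$. For an orthogonal matrix $O$, the network $v_t=L_vO$ gives $\bar S_t=tI+rO$.

Let $\tau F(x)=\frac12x_1^2$ if $x_2=0$, and $+\infty$ otherwise. Then $C=\operatorname{diag}(0,-1)$. If $O$ swaps the coordinates, then $T(0)=0$ and $T(1,0)=(\frac12,-r)$, whose norm exceeds one.

Next identify $\R^2$ with $\mathbb C$. Replace $\tau\partial F$ by multiplication by $g=1+2i$, which is $1$-strongly monotone. Let $O$ be multiplication by a complex number $o$ with $|o|=1$. Then $T$ is multiplication by $\big(t+(1-t)g+ro(1-g)\big)/(1+g)$. For a suitable $o$, its modulus is $(|1+0.1i|+2r)/(2\sqrt2)>1$.
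\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:cutoff}]
The first claim is a standard small-gain estimate. For quadratic $F$, the map $C$ is affine with a symmetric linear part. Work in an orthonormal eigenbasis, with eigenvalues $c_i$, and put $d_i=\frac12(1+qc_i)$. By \eqref{eq:Lambda2}, $a_i:=\rho'-|d_i|>r|c_i|$. Increments between two points satisfy $\Delta T_i=d_i\Delta w_i+c_i\Delta n_i$. By Cauchy--Schwarz,
\[
 \sum_i\frac{(\Delta T_i)^2}{a_i}\le\rho'\sum_i\Big(\frac{|d_i|(\Delta w_i)^2}{a_i}+\frac{c_i^2(\Delta n_i)^2}{a_i^2}\Big)\le\rho'\sum_i\Big(\frac{|d_i|}{a_i}+1\Big)(\Delta w_i)^2=\rho'^2\sum_i\frac{(\Delta w_i)^2}{a_i}.
\]

For the second claim let $(s,r)=(1,\frac12)$, $\tau\mu=1$ and $\beta=\infty$, so that $\rho=\frac12$. On $\R^2=\mathbb C$, put
\[
 \zeta=1+\frac i2,\qquad \lambda=\frac{2+|\zeta|}{2(2+\zeta)},\qquad h(x)=\sup_{j\ge0}\Big\{\ip x{\zeta\lambda^j}-\frac12|\lambda|^{2j}\Big\}.
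\]
Then $0.51<|\lambda|<0.52$, and $h$ is finite and convex with $h\ge0=h(0)$. At $x=\lambda^k$, the term $j=k$ equals $\frac12|\lambda|^{2k}$. No other term is larger, because $|\zeta|<\frac12(|\lambda|+|\lambda|^{-1})$ implies $|\zeta||\lambda|^{j+k}\le\frac12(|\lambda|^{2j}+|\lambda|^{2k})$ for $j\ne k$. Thus $\zeta\lambda^k\in\partial h(\lambda^k)$.

For $\tau F=\frac12|\cdot|^2+h$, it follows that $C((2+\zeta)\lambda^k)=-\zeta\lambda^k$. Let $S$ be multiplication by $1-|\zeta|/(2\zeta)$, so that $B$ is multiplication by $b=1-|\zeta|/\zeta\ne0$. Then $T(0)=0$, and the points $w_k=(2+\zeta)\lambda^k/b$ satisfy $T(w_k)=\lambda w_k=w_{k+1}$.
\end{proof}

We turn to varying schedules. Write $D=D_{t_*}$ and $S=\bar S_{t_*}$, and note that $D$ is Lipschitz with constant $L=1+\ell$. The letter $M$ denotes constants independent of $k$. Let $U$ be given by Lemma~\ref{lem:lyap} for $T_*$ and one of its fixed points, and put $U_k=U(w_k)$. Since $w_{k+1}=\frac12(w_k+C(2z_{k+1}-w_k))$ and $C$ is nonexpansive,
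\begin{equation}\label{eq:pert}
 \|w_{k+1}-T_*(w_k)\|\le\|z_{k+1}-S(w_k)\|,\qquad U_{k+1}\le\bar\rho\,U_k+1000\|z_{k+1}-S(w_k)\|.
\end{equation}
If $w_k$ converges to a fixed point and $z_{k+1}-S(w_k)\to0$, then $(x_k,z_k,u_k)$ converges to the corresponding ADMM state.

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
First replace $D_{t_k}$ by $D$, and then $t_k$ by $t_*$ in its argument. By \eqref{eq:eta} and $\E\|\epsilon\|\le\sqrt m$,
\begin{equation}\label{eq:bias}
 \|\bar S_{t_k}(w)-S(w)\|\le L\eta_k\big(1+\sqrt m+\|w\|\big).
\end{equation}
With \eqref{eq:pert}, this gives $U_{k+1}\le\bar\rho\,U_k+M\eta_k(1+U_k)$.

(a) The fixed point exists and is unique by Proposition~\ref{prop:general}(a). Eventually $\bar\rho+M\eta_k\le(1+\bar\rho)/2<1$. Since $\eta_k\to0$, we get $U_k\to0$.

(b) Here $1+U_{k+1}\le(1+M\eta_k)(1+U_k)$, so $(w_k)$ is bounded. The errors $e_k=w_{k+1}-T_*(w_k)$ are therefore absolutely summable. The set of cluster points of $(w_k)$ is nonempty and closed, and $T_*$ maps it into itself. By Proposition~\ref{prop:flow}(b), every orbit of $T_*$ converges, so this set contains a fixed point $w^\infty$. By \eqref{eq:rate}, for every $j$,
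\[
 \sup_{k\ge j}\|w_k-w^\infty\|\le15\|w_j-w^\infty\|+1000\sum_{i\ge j}\|e_i\|.
\]
The right-hand side tends to zero along a subsequence, which proves convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
(a) Fix $w$, put $a_i=t_kw+(1-t_k)\epsilon_{k,i}$, and define
\[
 Z_k(w)=\Big\|\frac1{N_k}\sum_iD(a_i)-\E D(a_1)\Big\|+(1-t_k)\Big|\frac1{N_k}\sum_i\|\epsilon_{k,i}\|-\E\|\epsilon_{k,1}\|\Big|.
\]
The comparison used for \eqref{eq:bias} gives $\|\hat S_k(w)-S(w)\|\le M\big(\eta_k(1+\|w\|)+Z_k(w)\big)$. By \eqref{eq:pert},
\begin{equation}\label{eq:rec}
 U_{k+1}\le(\bar\rho+M\eta_k)U_k+M\big(\eta_k+Z_k(w_k)\big).
\end{equation}
By independence of the samples, $\E Z_k(w)^2\le(L+1)^2m\sigma_k^2$ for every $w$. The same bound holds at $w=w_k$, because $w_k$ is independent of the samples of step $k$. Taking $L^2$ norms in \eqref{eq:rec} proves mean-square convergence when $\sigma_k\to0$.

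As a function of the Gaussian vector $(\epsilon_{k,i})_i$, the variable $Z_k(w)$ is $(L+1)\sigma_k$-Lipschitz. Gaussian concentration~\cite[Theorem 5.6]{blm} gives, for every $\delta>0$,
\[
 \Prob\big(Z_k(w_k)>(L+1)\sqrt m\,\sigma_k+\delta\big)\le\exp\Big(-\frac{\delta^2}{2(L+1)^2\sigma_k^2}\Big).
\]
Under \eqref{eq:samples} we have $\sigma_k\to0$, and the Borel--Cantelli lemma shows that $Z_k(w_k)\to0$ almost surely. Then \eqref{eq:rec} gives $U_k\to0$ almost surely.

(b) We use a change of measure, as in Cram\'er's lower bound. We claim that for all $R,c>0$ there are $\delta,\pi_0>0$ such that, for all large $k$,
\begin{equation}\label{eq:anti}
 \Prob\big(\|\hat S_k(w)-z\|>\delta\big)\ge\pi_0e^{-cN_k}\qquad\text{whenever }\|w\|\le R,\ z\in\R^m.
\end{equation}
Up to the scaling $w\mapsto t_*w$, the map $S$ is the convolution of $D$ with a nondegenerate Gaussian. It is therefore real-analytic. It is not constant, because Gaussian convolution is injective on functions of linear growth. So $S$ is not constant on any ball. By continuity and compactness,
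\[
 5\delta:=\min_{\|w\|\le R}\ \max_{\|\theta\|^2\le c}\Big\|S\Big(w+\frac{1-t_*}{t_*}\theta\Big)-S(w)\Big\|>0 .
\]
Let $\Prob_\theta$ be the law under which the samples of step $k$ are independent $\mathcal N(\theta,I)$ vectors. Under $\Prob_\theta$, the mean of $\hat S_k(w)$ is $\bar S_{t_k}(w+\frac{1-t_k}{t_k}\theta)$. By \eqref{eq:bias}, it converges to $S(w+\frac{1-t_*}{t_*}\theta)$, uniformly for $\|w\|\le R$ and $\|\theta\|^2\le c$. On this set the total variance of $\hat S_k(w)$ is at most a constant $M$, since the $D_{t_k}$ have uniformly linear growth.

For large $k$ and each $\|w\|\le R$, two of these means are at distance at least $4\delta$. So for each $z$ there is $\theta$ with $\|\theta\|^2\le c$ whose mean is at distance $\Delta\ge2\delta$ from $z$. Let $E$ be the event in \eqref{eq:anti}. By Cauchy--Schwarz,
\[
 \Delta\le\E_\theta\|\hat S_k(w)-z\|\le\delta+\sqrt{(M+\Delta^2)\,\Prob_\theta(E)},
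\]
which gives $\Prob_\theta(E)\ge\delta^2/(M+4\delta^2)$. A second application gives
\[
 \Prob_\theta(E)^2\le\Prob(E)\,\E\Big[\Big(\frac{d\Prob_\theta}{d\Prob}\Big)^2\Big]=\Prob(E)\,e^{N_k\|\theta\|^2}.
\]
This proves \eqref{eq:anti}.

Since $t_*<1$, the ratio of $1/\sigma_k^2$ to $N_k$ is bounded above and away from zero. If \eqref{eq:samples} fails, then $\sum_ke^{-cN_k}=\infty$ for some $c>0$. Apply \eqref{eq:anti} conditionally on the past, with $w=w_k$ and $z=z_k$. On the event $\{\sup_k\|w_k\|\le R\}$, the conditional probabilities of $\{\|z_{k+1}-z_k\|>\delta\}$ have an infinite sum. By L\'evy's conditional Borel--Cantelli lemma~\cite[Section 4.3]{durrett}, almost surely on that event, infinitely many of them occur. Convergent iterates have bounded $(w_k)$, so letting $R$ run through the integers shows that convergence has probability zero.

If $\sigma_k\not\to0$, then $N_k\le N$ along a subsequence, for some $N$. Suppose the iterates converge in probability. Then there is $R$ with $\Prob(\|w_k\|\le R)\ge\frac12$ for all $k$. By \eqref{eq:anti} with $c=1$, we get $\Prob(\|z_{k+1}-z_k\|>\delta)\ge\frac12\pi_0e^{-N}$ for infinitely many $k$, a contradiction.

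Finally, for $t_*<1$, condition \eqref{eq:samples} says that $\sum_ke^{-cN_k}<\infty$ for all $c>0$. This holds if $N_k/\log k\to\infty$. Conversely, if it holds and $N_k$ is nondecreasing, then $ke^{-cN_k}\le\sum_je^{-cN_j}<\infty$. Hence $\liminf_kN_k/\log k\ge1/c$ for every $c>0$.
\end{proof}

\end{document}
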